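\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[]{Common variables of nearest neighbor graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $m \ge 2$ sensors observe $n$ objects, that each sensor records a
common variable together with its own nuisance variable, and that each sensor
gives rise to a $k$-nearest neighbor graph. For fixed $k$ these graphs are
disconnected, and may consist entirely of small pieces. We show that the function
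that is smoothest on all of them still finds the common variable as
$n \to \infty$, provided $k \ge 2$ or $m \ge 3$. On the giant component of the
union, every positive combination of the Laplacians converges spectrally to an
elliptic operator on the common manifold. We also determine exactly which $k$
make the union connected.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction}
Let $G_1,\ldots,G_m$ be graphs on one vertex set, with Laplacians
$\bL_1,\ldots,\bL_m$. Coifman, Marshall and Steinerberger \cite{cms} call a mean
zero unit vector $\mathbf{x}$ a common variable of these graphs if it minimizes
the largest of the suitably normalized energies $\mathbf{x}^\top \bL_a \mathbf{x}$.
Their minimax theorem computes it, under a simplicity assumption, as an
eigenvector of a convex combination of the $\bL_a$. All of their experiments use
$6$-nearest neighbor graphs of random points, and they expect the minimizer to
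become a function of the hidden shared coordinate as the sample grows. We ask
whether this can be true when the number of neighbors does not grow with the sample.

\subsection{Motivating example} \label{motiv}
Draw $n$ uniform points on a torus of revolution in $\mathbb{R}^3$, and let $G_1$
be their $6$-nearest neighbor graph. Turn each point about the axis by its own
uniform angle, and let $G_2$ be the $6$-nearest neighbor graph of the result. The
two point clouds share only the position of each point along the generating circle.

The usual justification of such a method replaces each $\bL_a$ by a differential
operator, and here this step fails. Each graph has on the order of $n$ components,
so its first several eigenvectors describe isolated clumps. On the other hand,
a clump in $G_1$ is scattered around the axis in $G_2$. One may hope that the two
graphs repair each other.

\subsection{Problem statement}
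Fix the number $k$ of neighbors and let $n \to \infty$.
\begin{itemize}
\item For which $k$ is the union of the graphs connected?
\item Does the common variable of the graphs converge to a function of the shared
coordinate, and if so, to which one?
\end{itemize}

\subsection{Related results}
Our data model is a version of the common manifold model of Lederman and Talmon
\cite{lt} and Talmon and Wu \cite{tw}; see \cite{dsw} for a recent noisy variant.
These papers study kernel operators, whose analysis rests on averaging over a
kernel window. A single planar $k$-nearest neighbor graph needs $k$ of order
$\log n$ to be connected \cite{bbsw}, and the continuum limits in \cite{gt,cgt}
are proved for $k \gg \log n$. The closest results at bounded mean degree come from
stochastic homogenization. Braides and Caroccia \cite{bc} treat Dirichlet energies
on Poisson clouds, and Armstrong and Venkatraman \cite{av1,av2} prove spectral
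convergence, with optimal rates, on the infinite cluster of a supercritical
geometric graph. These results concern one graph, which has to percolate. We make
no percolation assumption: we allow $k=1$, for which the Poisson graph has only
finite components \cite{hm}. We know of no earlier continuum limit for several
views at bounded degree.

Unions of independent sparse graphs are classical expanders \cite{pinsker,grv},
and unions of independent geometric graphs are studied in \cite{ddss}. Our union
expands only in the nuisance directions. We adapt Pinsker's first moment argument
for small sets, and use an entropy count in the spirit of Backhausz and Szegedy
\cite{bs} for large ones. The variational formula for the limit is of the type
familiar from Kipnis and Varadhan \cite{kv}, set on a unimodular network \cite{al}.

\subsection{Preliminaries} \label{prelim}
Let $Z$ be a closed connected Riemannian manifold of dimension $p \ge 1$, with a
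probability measure $\mu$ of smooth positive density. For $a = 1,\ldots,m$, where
$m \ge 2$, let $M_a$ be a smooth closed submanifold of a Euclidean space, of
dimension
$$
d = p+q, \qquad q \ge 1.
$$
Let $\rho_a$ be a smooth positive probability density on $M_a$, and let
$\pi_a : M_a \to Z$ be a smooth submersion that carries $\rho_a$ to $\mu$. We write
$\rho_a(\cdot \mid z)$ for the conditional law on the fiber $\pi_a^{-1}(z)$. Thus
$Z$ holds the common variable, and the $q$-dimensional fibers hold the nuisance.

The data points are indexed by $V = \{1,\ldots,n\}$ and are independent. For each
$i$ we draw $z_i$ from $\mu$ and then, independently over $a$, draw $x_i^a$ from
$\rho_a(\cdot \mid z_i)$. In the view $a$, each vertex $i$ \emph{chooses} the $k$
vertices $j$ with $x_j^a$ nearest to $x_i^a$. The graph $G_a = (V,E_a)$ joins two
vertices if either chooses the other, and
$$
f^\top \bL_a f = \sum_{\{u,v\} \in E_a} (f(u)-f(v))^2 .
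$$
Let $G$ be the union of the $G_a$, with edges counted with multiplicity, and let
$V^*$ be its largest component. Let $T$ be the simplex of probability vectors in
$\mathbb{R}^m$, let $T^\circ$ consist of those with positive entries, and put
$\bL_\bt = \sum_a t_a \bL_a$. The eigenvalues
$0 = \lambda_0(\bL_\bt) \le \lambda_1(\bL_\bt) \le \cdots$ and their eigenvectors
always refer to the restriction to $V^*$. The score of the collection is
\begin{equation} \label{score}
s_{\mathcal{G}} = \min_{\mathbf{x}} \max_{a} \, \mathbf{x}^\top \bL_a \mathbf{x},
\end{equation}
where $\mathbf{x}$ ranges over mean zero unit vectors on $V^*$; see Remark
\ref{normal} for the normalization.

Each view defines a smooth, uniformly elliptic form on $H^1(Z)$,
$$
\cE_a(\varphi) = \int_{M_a} |\nabla (\varphi \circ \pi_a)|^2 \, \rho_a^{1-2/d} \, dx .
$$
Eigenvalues of such forms are taken in $L^2(\mu)$. We identify a continuous
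$\varphi$ on $Z$ with the vector $(\varphi(z_i))_i$, and set
$\|f\|_n^2 = n^{-1} \sum_{i \in V^*} f(i)^2$. Vectors $f_n$ \emph{converge} to
$f \in L^2(\mu)$ if $\|f_n - \varphi\|_n \to \|f-\varphi\|_{L^2(\mu)}$ for all
continuous $\varphi$. For continuous $f$ this says that $\|f_n - f\|_n \to 0$.

\subsection{Main results}
The first result replaces the logarithmic connectivity threshold of one graph by
an explicit constant.

\begin{theorem}[Connectivity] \label{thm1}
The graph $G$ is connected with probability tending to $1$ if and only if
$$
(m-1)\,k\,q > d .
$$
If $(m,k) \ne (2,1)$, then almost surely $|V^*| = n - o(n)$, and for large $n$ all
other components have size bounded by a constant.
\end{theorem}

The second shows that a fixed $k$ affects the low spectrum only through the
weights given to the views.

\begin{theorem}[Spectral Convergence] \label{thm2}
Suppose that $(m,k) \ne (2,1)$. There are continuous functions
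$\alpha_1,\ldots,\alpha_m : T^\circ \to (0,\infty)$, depending only on $d$, $k$
and $m$, with the following property. Put
$$
\cE_\bt = \sum_{a=1}^m \alpha_a(\bt) \, \cE_a .
$$
Almost surely, for every $j$,
$$
n^{2/d} \lambda_j(\bL_\bt) \to \lambda_j(\cE_\bt)
$$
uniformly on compact subsets of $T^\circ$. For each $\bt \in T^\circ$, every
subsequence of corresponding eigenvectors, normalized in $\|\cdot\|_n$, has a
further subsequence converging to an eigenfunction of $\cE_\bt$ with eigenvalue
$\lambda_j(\cE_\bt)$.
\end{theorem}

The third identifies the limit of the minimax problem.

\begin{theorem}[Limit of the Common Variable] \label{thm3}
Suppose that $(m,k) \ne (2,1)$, and let $\psi_n$ be $\sqrt{n}$ times a minimizer
in \eqref{score}. Almost surely, every subsequence of $(\psi_n)$ has a further
subsequence converging to a mean zero unit norm function in $H^1(Z)$.

Suppose in addition that $m=2$, or that $\lambda_1$ is simple for every convex
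combination of $\cE_1,\ldots,\cE_m$. Then almost surely
$$
n^{2/d} s_{\mathcal{G}} \to \Lambda := \sup_{\bt \in T^\circ} \lambda_1(\cE_\bt) \in (0,\infty),
$$
and there is a deterministic convex combination of $\cE_1,\ldots,\cE_m$ of which
every limit of $(\psi_n)$ is a first nonconstant eigenfunction.
\end{theorem}

The proofs are in \S \ref{proofs}. They use three technical lemmas, proved in
\S \ref{tech}.

\subsection{Interpretation of the weights} \label{tree}
The numbers $\alpha_a(\bt)$ are conductivities of a tree of Poisson graphs. A
\emph{sheet} is the $k$-nearest neighbor graph of a unit intensity Poisson process
in $\mathbb{R}^d$ with a point added at the origin. Attach to a root $o$, by their
origins, independent sheets of types $1,\ldots,m$. To every new vertex, lying in a
sheet of type $a$, attach independent sheets of all types $b \ne a$, and continue.
Call the result $\cT$. A directed edge $e$ has a type and a displacement
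$\vec e \in \mathbb{R}^d$.

Consider antisymmetric functions $\omega(u,v)$ of a directed edge that are
determined by $\cT$ as seen from that edge, with the norm
$$
\|\omega\|_\bt^2 = \frac12 \, \E \sum_{b=1}^m t_b \sum_{v \sim_b o} \omega(o,v)^2 .
$$
Here $\sim_b$ is adjacency of type $b$. For a square integrable function $\chi$ of
the rooted network, put $\nabla\chi(u,v) = \chi(\cT,v)-\chi(\cT,u)$. Let
$\omega^a(e)$ be the first coordinate of $\vec e$ if $e$ has type $a$, and $0$
otherwise. We define
\begin{equation} \label{alpha}
\alpha_a(\bt) = \inf_\chi \| \omega^a + \nabla \chi \|_\bt^2 .
\end{equation}

The points of a sheet at $o$ carry independent, identically distributed subtrees.
By the Mecke formula, the expectation above is therefore invariant under reversal
of the edge, so that
$\nabla^* \omega = -\sum_b t_b \sum_{v \sim_b o} \omega(o,v)$. Let $\Delta$ be a
bound for the degrees in a sheet and in each $G_a$; see (G2) below. Then
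$\Pi = I - \nabla\nabla^*/(2\Delta)$ is a positive contraction, and its powers
converge strongly to the projection onto $\ker \nabla^*$. Hence
\begin{equation} \label{alphar}
\alpha_{a,r}(\bt) := \langle \omega^a, \Pi^r \omega^a \rangle_\bt
\downarrow \alpha_a(\bt) \quad \text{as } r \to \infty .
\end{equation}
We write $\cE_{\bt,r} = \sum_a \alpha_{a,r}(\bt) \cE_a$.

\begin{remark}[Normalization] \label{normal}
The main normalization in \cite{cms} divides $\bL_a$ by its second smallest
eigenvalue, which vanishes here. The alternative proposed there divides by the
average eigenvalue. This converges to the mean degree of a sheet, the same
constant in every view, so we omit it. The proof of Theorem \ref{thm3} applies to
any vectors that attain \eqref{score} up to a factor $1+o(1)$, and thus to
minimizers under that normalization.
\end{remark}

\section{Proof of main results} \label{proofs}
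We show that sparse sets expand, and then that large sets cannot split a fiber.
Together these give a Poincar\'e inequality, from which the three theorems follow.
Except in the last paragraph of \S \ref{pf1}, we assume $(m,k) \ne (2,1)$. We use
this in the form
\begin{equation} \label{four3}
\frac{mk}{k+1} \ge \frac43 .
\end{equation}

\subsection{Notation}
Put $h = n^{-1/d}$ and $N = h^{-q} = nh^p$. The positive constants $c,C$ may change
from line to line and do not depend on $n$. An event holds \emph{eventually} if it
fails with probability $O(n^{-2})$; it then holds almost surely for large $n$. The
\emph{length} of $e = \{u,v\} \in E_a$ is $\ell_e = |x_u^a-x_v^a|/h$, so that
$\dist(z_u,z_v) \le Ch\ell_e$. We need three standard facts.

\begin{enumerate}[(G1)]
\item For small $s$, the $\rho_a(\cdot \mid z)$-measure of the ball of radius $s$
about $x \in M_a$ is at most $Cs^q$. It is zero if $\dist(\pi_a x,z) > Cs$, and at
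least $cs^q$ if $\dist(\pi_a x,z) \le cs$. This follows from the local triviality
of $\pi_a$.
\item Let $R_i^a$ be the distance from $x_i^a$ to its $k$-th nearest neighbor. No
point lies in more than $C$ of the closed balls with centers $x_i^a$ and radii
$R_i^a$, by Stone's cone argument \cite{stone}. Thus degrees are bounded, and
changing one data point changes $O(1)$ edges.
\item Given the data point $i$ and a bounded number of others, we have
$R_i^a > \ell h$ with probability at most $Ce^{-c\ell^d}$.
\end{enumerate}

By (G3), eventually no edge is longer than $\log n$. From now on we delete such
edges. Eventually this changes nothing, and it makes the edges at a vertex depend
only on the points within distance $2h\log n$ of it. At this scale there are
almost surely no ties.

A \emph{cell} is a Voronoi cell of a fixed maximal $h$-separated subset of $Z$.
Write $B \sim B'$ if the centers of two cells are within $3h$, let $B^+$ be the
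union of the cells $B' \sim B$, and let $V_B = \{i : z_i \in B\}$. By (G3) and the
concentration estimate of Lemma \ref{conc}, eventually every cell satisfies
\begin{equation} \label{cells}
|V_B| = (1+o(1))\,n\mu(B) \in [c_0N,CN], \qquad
\sum_{e \text{ meets } V_B} (1+\ell_e)^{2p+3} \le CN .
\end{equation}
For $S \subset V$, let $\partial S$ be the set of edges of $G$ with exactly one
end in $S$.

\subsection{Sparse sets}
Call $S$ \emph{sparse} if $|S \cap V_B| \le \delta N$ for all cells $B$, where
$\delta \le c_0/4$ is fixed in the next lemma. For the moment, let $V^*$ denote
the union of the components of $G$ with at least $s_0$ vertices. We show in
\S \ref{pf1} that it is the largest component.

\begin{lemma}[Sparse sets expand] \label{small}
There are $\delta$ and $s_0$ such that eventually $|\partial S| \ge c|S|$ for every
sparse $S \subset V^*$. Moreover,
$\Prob(V^* \ne V) \le CnN^{-(m-1)k} + O(n^{-2})$.
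\end{lemma}

\begin{proof}
Condition on $z_1,\ldots,z_n$, and assume that $c_0N \le |V_B| \le CN$ for all $B$.
The views are now independent. We claim that for a forest $F$ on a sparse set $S$,
\begin{equation} \label{forest}
\Prob(F \subset G_a) \le \prod_{\{u,v\} \in F} w_{uv}, \qquad
w_{uv} = \frac{C}{N}\, e^{-c \dist(z_u,z_v)/h} .
\end{equation}
At the cost of a factor $2^{|F|}$, specify for each $e = \{u,v\} \in F$ an end $u$
that chooses the other. Condition on the points $x_i^a$ with $i \in S$, and
associate with $e$ the open ball of radius $h\ell_e$ about $x_u^a$. If all these
choices occur, then each ball contains at most $k$ sample points, and by (G2) no
point lies in more than $C$ of the balls. We may assume the latter property, since
it depends only on the conditioned points.

Every cell has at least $c_0N/2$ vertices outside $S$. By (G1), the expected
number of such vertices in the ball of $e$ is at least $c\ell_e - C$. The number
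$Y$ in the union of the balls is thus a sum of independent indicators with
$\E Y \ge c\sum_e \ell_e - C|F|$, and
$$
\Prob(Y \le k|F|) \le e^{k|F|}\, \E e^{-Y} \le \prod_{e \in F} Ce^{-c\ell_e}.
$$
Now integrate out the conditioned points, one leaf at a time. By (G1), each edge
contributes at most $w_{uv}$. This proves \eqref{forest}.

For sparse $S$ with $|S| = s$ we have
$$
\sum_{v \in V} w_{uv} \le C, \qquad \sum_{v \in S} w_{uv} \le C\min(\delta,s/N).
$$
Let $X_{s,g}$ count the sparse sets of size $s$ that carry forests
$F_a \subset G_a$ whose union is connected and has $s-1+g$ edges, with
multiplicity. Note that $g \le ms$. We describe such a structure by a rooted
spanning tree, with edges colored by the views, and $g$ further edges. There are at
most $(4m)^s$ colored shapes for the tree, and summing its weight over vertex
labels gives at most $nC^s$. The edges of a forest can be assigned injectively to
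their ends, so there are at most $2^{ms}$ ways to specify the color and one end of
each further edge. Summing over the other ends gives
\begin{equation} \label{first}
\E X_{s,g} \le n \, C^s \min(\delta,s/N)^g ,
\end{equation}
where $C$ does not depend on $\delta$.

Let $S$ be connected in $G$, and let $F_a$ be a spanning forest of $G_a[S]$.
Eventually each $G_a$ has minimum degree at least $k$. A component of $G_a[S]$ with
at most $k$ vertices then meets an edge of $\partial S$ in $G_a$. The forests
therefore have at most $ms/(k+1) + |\partial S|$ components in total, and
\begin{equation} \label{excess}
g \ge \Big( \frac{mk}{k+1} - 1 \Big) s - |\partial S| + 1 .
\end{equation}
If $|\partial S| < s/6$, then $g \ge s/6$ by \eqref{four3}. Sum \eqref{first} over
these $g$ and over $s \ge s_0$. For small $\delta$, the terms with $s > \sqrt N$
are at most $n2^{-s}$, and the others are at most $n(CN^{-1/12})^s$. The sum is
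$O(n^{-2})$ for large $s_0$. So eventually every connected sparse set of size
$s \ge s_0$ has at least $s/6$ boundary edges. A nonempty subset of $V^*$ of size
less than $s_0$ has at least one. Splitting $S$ into its connected pieces gives the
first assertion.

A component of size $s < s_0$ is sparse, has $s \ge k+1$, and has no boundary. By
\eqref{excess} it has $g \ge (m-1)k$, and \eqref{first} gives the second assertion.
\end{proof}

\subsection{Large sets}

\begin{lemma}[Fibers cannot be split] \label{large}
For each $\theta > 0$ there are $R, c_\theta > 0$ such that eventually the
following holds for all cells $B$ and all $S \subset V$. If $S$ and its complement
each contain at least $\theta N$ vertices of $V_{B^+}$, then at least $c_\theta N$
edges of $\partial S$ have an end $u$ with $z_u$ within $Rh$ of the center of $B$.
\end{lemma}

\begin{proof}
Put $\eta = 1/\log n$. A \emph{bin} is a Voronoi cell of a maximal
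$\eta h$-separated subset of $Z$. We identify a bin $A$ with the vertices in it;
eventually their number $n_A$ is comparable to $\eta^pN$. Lemma \ref{decouple}
provides graphs $\tilde G_a$ that differ from the $G_a$ at only $o(N)$ vertices
near $B$. Given the bins of the vertices, these graphs are independent, and the
law of each is invariant under permutations that preserve every bin.

Fix a large integer $K$; the constants $c,C$ below do not depend on it. For
$1 \le j \le K$, let $W_j$ be the union of the bins whose centers are within $jKh$
of the center of $B$. Then $|W_K| \le CK^{2p}N$. An edge from $W_j$ to the
complement of $W_{j+1}$ has length at least $cK$. So \eqref{cells} shows that
eventually, for all $a$ and $j < K$,
\begin{equation} \label{fewbad}
\text{at most $CN/K$ vertices of $W_j$ have degree less than $k$ in } \tilde G_a[W_{j+1}].
\end{equation}
This property is invariant under permutations that preserve the bins. With
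$H(x) = -x\log x-(1-x)\log(1-x)$, define
$$
H_j = \sum_{A \subset W_j} n_A \, H\big( |S \cap A|/n_A \big).
$$

\emph{Step 1: a set with small boundary nearly respects the bins.} Choose
$\varepsilon \in (0,1/K)$ so small that $\tilde G_a[W_K]$ has at most $e^{N/K}$
sets of at most $2\varepsilon N$ edges. Fix $j < K$. Call $S \subset W_{j+1}$
\emph{$a$-good} if it cuts at most $2\varepsilon N$ edges of $\tilde G_a[W_{j+1}]$.
Fix the \emph{profile} $(|S \cap A|)_{A \subset W_{j+1}}$, which determines $H_j$
and $H_{j+1}$. Since $W_K$ contains $O(\log^p n)$ bins for fixed $K$, there are
$e^{o(N)}$ profiles, and the number of sets with a given profile is
$\exp(H_{j+1}-o(N))$.

Assume \eqref{fewbad}, fix the set of cut edges, and let $S$ be uniform among the
$a$-good sets with this profile and these cut edges, if there are any. Delete the
cut edges from $\tilde G_a[W_{j+1}]$. Then $S$ is a union of components. All but
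$CN/K$ vertices $i \in W_j$ lie in a component of size $\kappa(i) \ge k+1$.
Subadditivity of entropy over the components, followed by concavity of $H$ within
each bin, bounds the entropy of $S$ by
$$
\sum_{i \in W_{j+1}} \frac{H(\Prob(i \in S))}{\kappa(i)}
\le \frac{H_j}{k+1} + (H_{j+1}-H_j) + \frac{CN}{K}.
$$
This entropy is the logarithm of the number of sets under consideration. Sum over
the possible cut edges and use the invariance under permutations. We find that a
given set is $a$-good, and \eqref{fewbad} holds for $a$, with probability at most
$$
\exp\Big( -\frac{k}{k+1} H_j + \frac{CN}{K} \Big).
$$
By independence and \eqref{four3}, the expected number of sets with this profile
for which this happens for every $a$ is at most
$\exp(H_{j+1} - \frac43 H_j + CN/K)$. A union bound over profiles, $j$ and $B$
shows that eventually every set that is $a$-good for all $a$ satisfies
$$
H_j \le \tfrac34 H_{j+1} + CN/K .
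$$
Now suppose that $S \subset V$ cuts at most $\varepsilon N$ edges of $G[W_K]$. Then
$S \cap W_{j+1}$ is $a$-good for all $a$ and $j$, and iteration gives
\begin{equation} \label{H1}
H_1 \le (3/4)^{K-1} CK^{2p}N + CN/K \le CN/K .
\end{equation}

\emph{Step 2: a union of bins has large boundary.} Eventually any two distinct bins
within distance $10h$ are joined by at least $c\eta^{2p}N$ edges of $G_1$. Indeed,
for given $z_u,z_v$ in these bins, (G1) gives $|x_u^1-x_v^1| \le Ch$ with
probability at least $c/N$. With probability at least $c$, no other point is then
as close to $x_u^1$. So the expected number of edges is at least
$cn^2(\eta h)^{2p}/N = c\eta^{2p}N$, and Lemma \ref{conc} applies.

Let $S$ satisfy the hypothesis of the lemma and cut at most $\varepsilon N$ edges
of $G[W_K]$. Let $U \subset W_1$ be the union of the bins in which $S$ has a
majority. Since $H(x) \ge \min(x,1-x)$, the sets $U$ and $S \cap W_1$ differ in at
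most $CN/K$ vertices, by \eqref{H1}. For large $K$, it follows that among the bins
meeting $B^+$ at least $c\theta\eta^{-p}$ lie in $U$, and at least as many lie
outside $U$. These two families are joined by at least $c\theta^2N$ edges, all but
$CN/K$ of which belong to $\partial S$. Choose $K$ so that at least half of them
do, and take $R = K^2+1$ and $c_\theta = \min(\varepsilon,c\theta^2/2)$.
\end{proof}

\subsection{A Poincar\'e inequality}
For $f : V \to \mathbb{R}$, let $f_B$ be a median of $f$ on $V_B$, and let
$f^\flat$ equal $f_B$ on $V_B$. Put
$$
D_B^2 = \sum_{B' \sim B} (f_B-f_{B'})^2, \qquad \bL = \bL_1+\cdots+\bL_m .
$$
Fix a smooth partition of unity $(\vartheta_B)$ on $Z$, with $\vartheta_B$
supported within $3h/2$ of the center of $B$ and $|\nabla\vartheta_B| \le C/h$.
Define $\cI f = \sum_B f_B \vartheta_B$.

\begin{lemma}[Poincar\'e inequality] \label{poincare}
Eventually, for all $f : V \to \mathbb{R}$,
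\begin{align}
\sum_{i \in V^*} (f(i)-f^\flat(i))^2 + N \sum_B D_B^2 &\le C f^\top \bL f, \label{p1} \\
\sum_{i \in V^*} (f(i)-\cI f(z_i))^2 + (\cI f)^\top \bL (\cI f)
+ nh^2 \int_Z |\nabla \cI f|^2 d\mu &\le C f^\top \bL f. \label{p2}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma \ref{large} with $\theta = \delta/2$. Let $e_B$ be the part of
$f^\top \bL f$ that comes from edges with an end within $Rh$ of the center of $B$.
There are $O(N)$ such edges, and $\sum_B e_B \le Cf^\top \bL f$. Put
$\tau_B = C_1\sqrt{e_B/N}$.

Suppose that $f > f_B+\tau_B$ at $\theta N$ or more vertices of $V_{B^+}$. Then
Lemma \ref{large} applies to $\{f > \lambda\}$ for every
$\lambda \in [f_B,f_B+\tau_B]$, and in particular $e_B > 0$. Integrating over
$\lambda$ and using Cauchy--Schwarz gives $c_\theta N\tau_B \le C\sqrt{Ne_B}$,
which is false for large $C_1$. The same argument applies to $-f$. Hence
\begin{equation} \label{most}
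|f-f_B| \le \tau_B \quad \text{at all but fewer than $\delta N$ vertices of } V_{B^+}.
\end{equation}
It follows that $|f_{B'}-f_B| \le \tau_B$ for $B' \sim B$, which bounds the second
term of \eqref{p1}.

Next consider an edge at $V_B$ with length in $[\ell-1,\ell)$. The cells of its
ends are joined by a chain of at most $C\ell$ adjacent cells. So it contributes to
$(f^\flat)^\top \bL f^\flat$ at most $C\ell \sum D_{B'}^2$, where the sum is over
the cells within $C\ell h$ of $B$. By \eqref{cells} there are at most
$CN\ell^{-2p-3}$ such edges. Summing over $B$ and $\ell$ gives
\begin{equation} \label{flat}
(f^\flat)^\top \bL f^\flat \le CN \sum_B D_B^2 \le Cf^\top \bL f .
\end{equation}

Let $\tau$ equal $\tau_B$ on $V_B$, so that $\sum_i \tau(i)^2 \le Cf^\top \bL f$.
Let $g = (|f-f^\flat|-\tau)_+$ on $V^*$, and $g=0$ elsewhere. By \eqref{flat} and
the degree bound, $g^\top \bL g \le Cf^\top \bL f$. By \eqref{most}, the support of
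$g$ is sparse. Applying Lemma \ref{small} to the level sets of $g^2$ gives
$$
c\sum_i g(i)^2 \le \sum_{\{u,v\} \in G} |g(u)^2-g(v)^2|
\le C \Big( \sum_i g(i)^2 \Big)^{1/2} (g^\top \bL g)^{1/2}.
$$
Thus $\sum_i g(i)^2 \le Cf^\top \bL f$. Since $|f-f^\flat| \le g+\tau$ on $V^*$,
this proves \eqref{p1}. Finally, on $B$ we have $|\cI f-f_B| \le D_B$ and
$|\nabla \cI f| \le CD_B/h$. So \eqref{p2} follows from \eqref{p1} and \eqref{flat}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}} \label{pf1}
\begin{proof}
Apply \eqref{p1} to the indicator of a component of $G$. All its medians agree, and
it is constant on $V^*$. Thus $V^*$ is a single component, if it is not empty.
Suppose that $|V_B \setminus V^*| \ge \theta N$, where $0 < \theta \le c_0/4$. Then
some union of small components meets $V_B$ in between $\theta N$ and
$\theta N+s_0$ vertices. It has no boundary, which contradicts Lemma \ref{large}.
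Therefore, almost surely,
\begin{equation} \label{giant}
|V_B \cap V^*| = (1+o(1))\,n\mu(B) \quad \text{uniformly in } B.
\end{equation}
This proves the second assertion. If $(m-1)kq > d$, then $(m,k) \ne (2,1)$ and
$nN^{-(m-1)k} \to 0$. By Lemma \ref{small}, $G$ is connected with probability
tending to $1$.

Conversely, let $(m-1)kq \le d$. For a set $S$ of $k+1$ vertices with least element
$i$, let $\mathcal{A}_S$ be the event that $|x_j^a-x_i^a| \le h$ for all $j \in S$
and all $a$. By (G1), its probability is comparable to $(h^pN^{-m})^k$, so
$\sum_S \Prob(\mathcal{A}_S)$ is comparable to $nN^{-(m-1)k} \ge 1$. In each view,
fix a maximal $h$-separated subset of $\{y \in M_a : |y-x_i^a| = 12h\}$. Let
$\mathcal{B}_S$ be the event that, in every view, no vertex outside $S$ is within
$10h$ of $x_i^a$, and each of the fixed points has $k+1$ sample points within
distance $h$. This event involves boundedly many sets, of probability comparable to
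$1/n$, whose overlaps between different views have probability $O(h^q/n)$. Poisson
approximation gives $\Prob(\mathcal{B}_S \mid \mathcal{A}_S) \ge c$. On
$\mathcal{A}_S \cap \mathcal{B}_S$, the vertices of $S$ choose only each other. A
sample point at distance $\ell h$ from $x_i^a$, with $10 \le \ell \le 2\log n$, has
$k$ others within $(|\ell-12|+3)h < (\ell-1)h$, so it chooses no vertex of $S$.
Thus $S$ is a component of $G$. Let $X$ count the sets $S$ for which both events
occur. Two such sets are disjoint, so
$$
\E X(X-1) \le \Big( \sum_S \Prob(\mathcal{A}_S) \Big)^2 \le C(\E X)^2 .
$$
Since $\E X \ge c$, we conclude that $\Prob(X \ge 1) \ge (\E X)^2/\E X^2 \ge c$.
\end{proof}

\subsection{Corrected test functions}
For $\bt \in T^\circ$, put
$$
Q_\bt(f,g) = \frac{f^\top \bL_\bt g}{nh^2}, \qquad Q_\bt(f) = Q_\bt(f,f), \qquad
\bP = \mathbf{I}-\frac{\bL_\bt}{2\Delta}.
$$
Vectors on $V^*$ are extended by zero. We say that a sequence $(f_n)$ of such
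vectors has \emph{bounded energy} if $\|f_n\|_n$ and $Q_\bt(f_n)$ are bounded. By
Lemma \ref{poincare} and \eqref{giant}, $\cI f_n$ is then bounded in $H^1(Z)$.
Along a subsequence it converges to some $f$, weakly in $H^1$ and strongly in
$L^2$. Along any such subsequence, \eqref{p1} and \eqref{giant} show that $f_n$
converges to $f$ in the sense of \S \ref{prelim}. Inner products pass to the limit
under this convergence.

A smooth $\varphi$ is far from harmonic on a graph of bounded degree, so we test
against $\bP^r\varphi$ instead. Fix a countable family
$\mathcal{F} \subset C^\infty(Z)$ that is dense in $C^2(Z)$.

\begin{lemma}[Limits of the forms] \label{forms}
Almost surely, the following hold for all rational $\bt \in T^\circ$, all
$r \ge 1$ and all $\varphi,\psi \in \mathcal{F}$.
\begin{enumerate}[(a)]
\item $Q_\bt(\psi,\bP^r\varphi) \to \cE_{\bt,r}(\psi,\varphi)$.
\item If $(f_n)$ has bounded energy and $\cI f_n \to f$ in $L^2$ along a
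subsequence, then $Q_\bt(\cI f_n,\bP^r\varphi) \to \cE_{\bt,r}(f,\varphi)$ along it.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $J(u,v) = h^{-1}(\bP^r\varphi(v)-\bP^r\varphi(u))$, which is $O(\log n)$ on
edges. For deterministic $F$, let $\Phi_n(F) = \E\, Q_\bt(F,\bP^r\varphi)$. Lemma
\ref{local} gives $\Phi_n(\psi) \to \cE_{\bt,r}(\psi,\varphi)$ for smooth $\psi$.
Applying Lemma \ref{conc} in each of the $O(h^{-p})$ cells, we see that the
fluctuation is eventually $O(h^{-p}N^{2/3}/n) = O(N^{-1/3})$. This proves (a).

For (b), we first remove the randomness. Summing over directed edges, put
$$
X_{BB'} = \sum_a t_a \sum_{(u,v) \in E_a} \vartheta_B(z_u)\vartheta_{B'}(z_v) J(u,v).
$$
For $F = \sum_B f_B\vartheta_B$ we have
$$
Q_\bt(F,\bP^r\varphi) = \frac{1}{2nh} \sum_{B,B'} (f_{B'}-f_B) X_{BB'} .
$$
Only cells within $Ch\log n$ of each other contribute. By Lemma \ref{conc},
eventually $|X_{BB'}-\E X_{BB'}| \le N^{2/3}$ for all of them. Hence, for all
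coefficients $(f_B)$ at once,
$$
|Q_\bt(F,\bP^r\varphi)-\Phi_n(F)| \le \frac{N^{2/3}\log^C n}{nh} \sum_B D_B .
$$
For $F = \cI f_n$, inequality \eqref{p1} and Cauchy--Schwarz give
$\sum_B D_B = O(h^{1-p})$. The error is therefore $O(N^{-1/3}\log^C n)$.

It remains to evaluate the deterministic functional $\Phi_n$ along a sequence
$F_n$ converging weakly to $f$ in $H^1$. Write the two ends of an edge of $G_a$ as
$x$ and $\exp_x(h\xi)$. Then
$$
\Phi_n(F_n) = \sum_a \frac{t_a}{2} \int_{TM_a}
\frac{F_n(\pi_a \exp_x(h\xi))-F_n(\pi_a x)}{h} \; j_n^a(x,\xi) \, d\xi \, dx .
$$
Here $j_n^a$ is supported in $|\xi| \le 2\log n$, and equals $(1+o(1))\rho_a(x)^2$
times the conditional expectation in Lemma \ref{local}(b). By that lemma, $j_n^a$
converges pointwise and is bounded by $Ce^{-c|\xi|}$. So it converges strongly in
$L^2(TM_a,e^{c|\xi|})$.

The geodesic flow preserves $|\xi|$ and the measure $d\xi\,dx$. Consequently the
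difference quotients above are bounded in $L^2(TM_a,e^{-c|\xi|})$ by
$C\|\nabla F_n\|_{L^2}$. Moving the difference quotient onto a smooth compactly
supported test function shows that they converge weakly to
$\langle \nabla(f \circ \pi_a),\xi \rangle$. Thus $\Phi_n(F_n)$ converges to a
continuous linear functional of $f \in H^1$. This functional equals
$\cE_{\bt,r}(f,\varphi)$ for smooth $f$, and hence for all $f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
If $t_a \le \gamma t_a'$ for all $a$, then $\bL_\bt \preceq \gamma\bL_{\bt'}$, and
$\alpha_a(\bt) \le \gamma\alpha_a(\bt')$ by \eqref{alpha}. This gives continuity of
$\alpha_a$. It also reduces the theorem, including the uniformity, to estimates at
rational $\bt$.

\emph{Upper bound.} For $\varphi \in \mathcal{F}$ we have
$\max_i |\bP^r\varphi(i)-\varphi(z_i)| = O(h\log n)$, and Lemma \ref{forms}(a) gives
\begin{equation} \label{recover}
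Q_\bt(\bP^r\varphi) = Q_\bt(\varphi,\bP^{2r}\varphi) \to \cE_{\bt,2r}(\varphi).
\end{equation}
The same holds for linear combinations, and restriction to $V^*$ can only lower the
energy. The min-max principle and \eqref{alphar} now give
$\limsup h^{-2}\lambda_j(\bL_\bt) \le \lambda_j(\cE_\bt)$.

\emph{Positivity.} Apply \eqref{p2} to $\bP^r\varphi$, and note that
$\cI\bP^r\varphi \to \varphi$ uniformly. By \eqref{recover} and lower
semicontinuity,
$\cE_{\bt,2r}(\varphi) \ge c(\min_a t_a)\int|\nabla\varphi|^2 d\mu$, with $c$
independent of $r$. Hence some $\alpha_a(\bt)$ is positive. For uniform $\bt$ they
are all equal, by symmetry. The comparison above then makes them all positive on
$T^\circ$.

\emph{Lower bound.} Let $(f_n)$ have bounded energy, and pass to a subsequence
along which $\cI f_n \to f$. We claim that
\begin{equation} \label{liminf}
\liminf Q_\bt(f_n) \ge \cE_\bt(f).
\end{equation}
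Fix $\varphi \in \mathcal{F}$ and $r$. Then
\begin{equation} \label{convex}
Q_\bt(f_n) \ge 2Q_\bt(\cI f_n,\bP^r\varphi)
+ 2Q_\bt(f_n-\cI f_n,\bP^r\varphi) - Q_\bt(\bP^r\varphi).
\end{equation}
We split the middle term between $V^*$ and its complement. For
$0 \le \lambda \le 2\Delta$ we have $\lambda(1-\lambda/(2\Delta))^{2r} \le \Delta/r$.
So the spectral theorem and \eqref{cells} give
$$
\|\bL_\bt \bP^r\varphi\|_n^2 \le \frac{\Delta}{r}\, h^2 Q_\bt(\varphi) \le \frac{C_\varphi h^2}{r}.
$$
By \eqref{p2}, $\|f_n-\cI f_n\|_n = O(h)$. The contribution of $V^*$ is therefore
$O(r^{-1/2})$, with a constant independent of $r$. On $V \setminus V^*$ we have
$f_n = 0$, and $Q_\bt(\cI f_n)$ is bounded by \eqref{p2}. Since $\bP$ lowers the
energy on each component, the part of $Q_\bt(\bP^r\varphi)$ that comes from
$V \setminus V^*$ is at most $C_\varphi n^{-1}\sum \ell_e^2$. This sum is over
$o(n)$ edges, so the bound is $o(1)$ by \eqref{cells} and Cauchy--Schwarz. Thus the
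complement contributes $o(1)$. Now \eqref{convex}, Lemma \ref{forms}(b) and
\eqref{recover} yield
$$
\liminf Q_\bt(f_n) \ge 2\cE_{\bt,r}(f,\varphi) - \cE_{\bt,2r}(\varphi) - O(r^{-1/2}).
$$
Let $r \to \infty$, and then let $\varphi \to f$ in $H^1$. This proves
\eqref{liminf}, which extends to all $\bt \in T^\circ$ by comparison.

Finally, take orthonormal eigenvectors for $\lambda_0(\bL_\bt),\ldots,\lambda_j(\bL_\bt)$.
They have bounded energy, by the upper bound. Along a subsequence they converge to
orthonormal functions $f_0,\ldots,f_j$. Applying \eqref{liminf} to their linear
combinations gives $\liminf h^{-2}\lambda_j(\bL_\bt) \ge \lambda_j(\cE_\bt)$. It
also gives $\cE_\bt(f_i) \le \lambda_i(\cE_\bt)$ for each $i$. By induction, $f_i$
is an eigenfunction with this eigenvalue.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
Testing \eqref{score} with a centered smooth function gives
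$s_{\mathcal{G}} = O(h^2)$. So $(\psi_n)$ has bounded energy, which proves the first
assertion. Since $s_{\mathcal{G}} \ge \lambda_1(\bL_\bt)$ for every $\bt$, Theorem
\ref{thm2} gives $\liminf h^{-2}s_{\mathcal{G}} \ge \Lambda > 0$.

For the reverse inequality, fix $0 < \varepsilon < 1/m$ and put
$\bL_a^\varepsilon = (1-m\varepsilon)\bL_a+\varepsilon\bL$. The convex combinations
of these matrices are the $\bL_\bt$ with $\bt$ in the compact set
$T_\varepsilon = \{\bt \in T : \min_a t_a \ge \varepsilon\}$. We claim that for
large $n$,
\begin{equation} \label{dual}
\min_{\mathbf{x}} \max_a \, \mathbf{x}^\top \bL_a^\varepsilon \mathbf{x}
= \max_{\bt \in T_\varepsilon} \lambda_1(\bL_\bt).
\end{equation}
For $m=2$ we use Brickman's theorem \cite{brickman}: the joint range of two real
quadratic forms on the unit sphere of a space of dimension at least $3$ is convex.
The convex minimax theorem then gives \eqref{dual}. Under the simplicity
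assumption, Theorem \ref{thm2} shows that $\lambda_1(\bL_\bt)$ is simple for all
$\bt \in T_\varepsilon$ once $n$ is large. The minimax theorem of
\cite[Theorem 1.2 and its proof]{cms} states that \eqref{dual} holds for Laplacians
of connected weighted graphs, with any normalization, when $\lambda_1$ is simple
for all their convex combinations. So \eqref{dual} holds in both cases. As
$(1-m\varepsilon)\bL_a \preceq \bL_a^\varepsilon$, we obtain
$\limsup h^{-2}s_{\mathcal{G}} \le \Lambda/(1-m\varepsilon)$. Let $\varepsilon \to 0$.

Choose $\bt_j \in T^\circ$ with $\lambda_1(\cE_{\bt_j}) \to \Lambda$. The $\alpha_a$
are bounded, so we may assume that $\alpha_a(\bt_j) \to \alpha_a^*$. The form
$\cE^* = \sum_a \alpha_a^*\cE_a$ has $\lambda_1(\cE^*) = \Lambda$, and in particular
is not zero. If $\psi$ is a limit of $(\psi_n)$, then \eqref{liminf} gives
$\cE_{\bt_j}(\psi) \le \Lambda$ for all $j$. Hence
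$\cE^*(\psi) \le \lambda_1(\cE^*)$, and $\psi$ is a first nonconstant eigenfunction
of $\cE^*$.
\end{proof}

\section{Examples}

\subsection{Independent rotations about an axis}
In \S \ref{motiv}, let $z$ be arc length on the generating circle, and let $R(z)$
be the distance to the axis. Here $m=d=2$ and $q=1$. The union is connected with
probability tending to $1$ exactly when $k \ge 3$. Both $\cE_1$ and $\cE_2$ are
multiples of $\int \varphi'^2 R\,dz$, and $\mu$ is a multiple of $R\,dz$. For every
$k \ge 2$, and in particular for $k=6$, each limit of the common variable is thus a
first nonconstant periodic solution of
$$
-(R\varphi')' = \lambda R\varphi .
$$

\subsection{One neighbor}
Take $k=1$ and three views with $p=1$ and $q=2$. Each $G_a$ is a forest, and its
local limit has no infinite component. Since $(m-1)kq = 4 > 3 = d$, the union is
nevertheless connected with probability tending to $1$, and Theorem \ref{thm2}
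applies. The nuisance is essential here. If $q=0$ and the three views are copies of
$Z$, then the three forests coincide.

\section{Technical lemmas} \label{tech}

\subsection{Concentration}

\begin{lemma} \label{conc}
Let $F$ be a function of $n$ independent, identically distributed variables, and
let $U$ be a set of probability at most $(N/n)\log^C n$. Suppose that changing one
variable changes $F$ by at most $\log^C n$, and not at all if the old and new
values lie outside $U$. Then, for large $n$,
$$
\Prob(|F-\E F| > N^{2/3}) \le \exp(-N^{1/4}).
$$
\end{lemma}

\begin{proof}
The increments of the Doob martingale are at most $\log^C n$. Given the past, each
is a function of the next variable that is constant outside $U$. Their conditional
variances therefore sum to at most $N\log^{3C}n$. Apply Freedman's inequality
\cite{freedman}.
\end{proof}

We apply this to sums over the vertices or edges near one cell. The terms are
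bounded by a power of $\log n$, and are determined by the data within a bounded
graph distance. The hypotheses hold by (G2) and the deletion of long edges, with
$U$ the event that $z_i$ is within $Ch\log n$ of the cell.

\subsection{Decoupling the views}

\begin{lemma} \label{decouple}
With the bins of Lemma \ref{large}, one can construct graphs
$\tilde G_1,\ldots,\tilde G_m$ on $V$, of degree at most $\Delta$, with the following
properties. Given the bins of $z_1,\ldots,z_n$, they are independent, and the law of
each is invariant under permutations that preserve every bin. For each fixed $R$,
eventually only $o(N)$ vertices within $Rh$ of any cell have different neighbors in
$G_a$ and $\tilde G_a$.
\end{lemma}

\begin{proof}
Independently for each $i$ and $a$, draw $z_i^a$ from $\mu$ conditioned on the bin
of $z_i$. A local trivialization of $\pi_a$ moves $x_i^a$ by $O(\eta h)$ to the
fiber over $z_i^a$. The law of the image is within $O(\eta h)$ of
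$\rho_a(\cdot \mid z_i^a)$ in total variation. By maximal coupling we obtain $y_i^a$
with exactly this law, such that $|y_i^a-x_i^a| \le C\eta h$ except with
probability $O(\eta h)$. Given the bins, the $y_i^a$ are independent, with laws that
depend only on $a$ and the bin. Let $\tilde G_a$ be their $k$-nearest neighbor
graph, with edges longer than $\log n$ deleted. This gives the first property.

Condition on $z_i$ and fix $\ell$. By (G3), outside an event whose probability is
small for large $\ell$, the neighbors of $i$ in both graphs are determined by the
points within $\ell h$ of it. With probability $1-o(1)$, every point that is within
$2\ell h$ of $i$ in either configuration has moved by at most $C\eta h$. After
rescaling, these points converge to a Poisson process with a point added at the
origin, whose mutual distances are distinct. Since $\eta \to 0$, the order of these
distances is preserved with probability $1-o(1)$. So the neighbors of $i$ differ
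with probability $o(1)$, uniformly in $z_i$. Apply Lemma \ref{conc} to the enlarged
data points.
\end{proof}

\subsection{The local limit}

\begin{lemma} \label{local}
Fix $\bt \in T^\circ$, $r \ge 1$ and smooth $\varphi,\psi$, and let
$J(u,v) = h^{-1}(\bP^r\varphi(v)-\bP^r\varphi(u))$.
\begin{enumerate}[(a)]
\item $\E\,Q_\bt(\psi,\bP^r\varphi) \to \cE_{\bt,r}(\psi,\varphi)$.
\item For $x \in M_a$ and $0 \ne \xi \in T_xM_a$, the quantity
$$
\E\big[ J(1,2)\,\mathbf{1}_{\{1,2\} \in E_a} \mid x_1^a = x,\ x_2^a = \exp_x(h\xi) \big]
$$
converges as $n \to \infty$. For $|\xi| \le 2\log n$ it is at most $Ce^{-c|\xi|}$ in
absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) condition on $z_1=z$, and in (b) put $z = \pi_a x$. Call the conditioned
vertices roots. Consider sequences of at most $r+1$ steps from a root, in which each
step joins points within $\ell h$ of each other in some view. Their expected number
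is $O(\ell^{d(r+1)})$. Given the data on such a sequence, its last vertex lies on an
edge longer than $\ell$ with probability $O(e^{-c\ell})$, by (G3). So the longest
edge within graph distance $r+1$ of the roots has an exponential tail, uniformly in
the conditioning. This gives uniform integrability and, by Cauchy--Schwarz, the
bound in (b).

Fix a large $\ell$ and explore from the roots for $r+2$ generations. For each
discovered vertex $u$, and each view $b$ other than the one in which it was found,
reveal $x_u^b$ and all points within $\ell h$ of it. In (b), both roots are regarded
as found in a ball about $x$ in the view $a$. All discovered $z_u$ tend to $z$, so
the new centers $x_u^b$ are asymptotically independent with laws
$\rho_b(\cdot \mid z)$. These laws have no atoms, so the balls in any one view are
disjoint with probability tending to $1$. A data point lies in a given ball with
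probability of order $1/n$. By (G1), it lies in two given balls of different views
with probability $O(h^q/n)$. Hence, with probability tending to $1$, no vertex is
discovered twice, and the contents of the balls converge to independent Poisson
processes.

Express the ball with center $y \in M_b$ in a uniformly random orthonormal frame,
and rescale it by $\rho_b(y)^{1/d}/h$. Let $n \to \infty$ and then
$\ell \to \infty$. By the tail bound, the $(r+1)$-neighborhood of the roots
converges in law to that in $\cT$; in (b) the first sheet has one further point.
Along an edge $e$ of the sheet $\sigma$ with center $y \in M_b$, the increment of
$\varphi/h$ converges to
$$
\omega_\varphi(e) = \langle \zeta_\sigma^\varphi, \vec e \, \rangle, \qquad
\zeta_\sigma^\varphi = \rho_b(y)^{-1/d}\, \nabla(\varphi \circ \pi_b)(y).
$$
On the finite graph, $J$ is obtained by applying $(I-\nabla\nabla^*/(2\Delta))^r$ to
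these increments. So it converges jointly with them to $\Pi^r\omega_\varphi$. This
proves (b). It also shows that the expectation in (a) converges to
$\int_Z \langle \omega_\psi,\Pi^r\omega_\varphi \rangle_\bt \, d\mu(z)$.

Given $z$, the pairs $(\zeta_\sigma^\psi,\zeta_\sigma^\varphi)$ are rotation
invariant, independent over the sheets, and independent of $\cT$. Therefore
$\E[\omega_\psi(e)\omega_\varphi(e') \mid \cT,z]$ vanishes when $e,e'$ lie in
different sheets. When they lie in one sheet of type $b$, it equals
$$
\frac{\langle \vec e,\vec e\,' \rangle}{d} \int \rho_b^{-2/d}\,
\langle \nabla(\psi \circ \pi_b),\nabla(\varphi \circ \pi_b) \rangle \, d\rho_b(\cdot \mid z).
$$
The $\mu$-average of this integral is $\cE_b(\psi,\varphi)$. The matrix entries of
$\Pi^r$ depend only on the graph and its edge types, which do not change when the
sheets are rotated independently. Averaging over such rotations in \eqref{alphar}
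shows that the coefficient of $\cE_b(\psi,\varphi)$ is exactly $\alpha_{b,r}(\bt)$.
This proves (a).
\end{proof}

\section{Comments and Remarks}

\subsection{The bi-stochastic Laplacian}
The experiments in \cite{cms} give the edge $\{i,j\}$ of $G_a$ the weight $u_iu_j$,
where $u_i > 0$ and $u_i(u_i+\sum_{j \sim i}u_j) = 1$. Theorems \ref{thm2} and
\ref{thm3} hold for these weights, once they are inserted in the norm in
\eqref{alpha}. Indeed, $(\Delta+1)^{-1} \le u_i \le 1$, so Lemma \ref{poincare}
changes only by constants. Moreover,
$$
u_i = \tfrac12 \Big( \sqrt{s_i^2+4}-s_i \Big), \qquad s_i = \sum_{j \sim i} u_j .
$$
On $\{u \le 1\}$ this map contracts $\log u$ in the maximum norm, by the factor
$\Delta/\sqrt{\Delta^2+4} < 1$. Up to a factor $1 \pm \varepsilon$, each weight is
thus determined by a bounded neighborhood of its edge in $G_a$. The proofs of Lemmas
\ref{forms} and \ref{local} apply to such local weights after enlarging the explored
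neighborhood, and we let $\varepsilon \to 0$.

\subsection{The nuisance spectrum}
If $f$ has mean zero on every $V_B \cap V^*$, then \eqref{p1} gives
$\sum_{i \in V^*} f(i)^2 \le Cf^\top \bL f$. So all but $O(n^{p/d})$ eigenvalues of
$\bL$ on $V^*$ exceed a fixed positive constant. In this sense the union is an
expander along the fibers, while it behaves like a mesh on $Z$.

\subsection{Summary and discussion}
With conditionally independent nuisance variables, two neighbors in each of two
views, or one neighbor in each of three, suffice to recover the common manifold.
Three questions remain open here. First, we do not treat the spectrum when
$(m,k)=(2,1)$, where \eqref{four3} fails. Second, we assume closed manifolds and
regular fibers. The planar example of \cite{cms} has a boundary and fibers that
shrink to points, so we cover its closed analog in \S \ref{motiv} but not that
example itself. Third, we prove no rates, and it would be interesting to know
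whether expansion along the fibers gives faster convergence than for a single graph
\cite{av2}.

\end{document}
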